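\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\tht}{\boldsymbol\theta}
\newcommand{\hatt}{\hat{\boldsymbol\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UCB}{\mathrm{UCB}}

\title{A Short Regret Analysis of Local Clustering in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit LOCB, the algorithm of Ban and He for finding overlapping user clusters in contextual multi-armed bandits, and give a short proof of its regret bound. The stopping rule of LOCB is met by a deterministic round, and one inequality controls every later round. For the algorithm as printed, this proves the bound without its linear term and without any distributional assumption on the contexts. We also treat the variant that keeps using clusters after returning them. An example shows that this variant needs a hypothesis missing from the original paper. Under that hypothesis, the same inequality bounds its regret with no square-root term.
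\end{abstract}

\section{Introduction}

A recommender system has to learn the preferences of its users while serving them. Linear contextual bandits model this task with one unknown parameter per user, and clustering of bandits lets users with similar parameters share feedback \cite{club,cab,cascade,sclub}. Ban and He \cite{locb} proposed LOCB, which maintains a cluster around each seed user and returns it once its members appear to be within distance $\gamma$ of one another.

Their main result \cite[Theorem 5.3]{locb} concerns $n$ evenly served users in dimension $d$, at confidence level $1-\delta$. It states that, for $T$ beyond the round in which clustering ends, the regret satisfies
\begin{equation}\label{eq:target}
\begin{aligned}
\bR_T\le{}&\sqrt{nT}\sqrt{2d\log(1+T/dn)}\cdot O\big(\sqrt{d\log(T/\delta)}\big)\\
&+\big(T-O(nd\log nd)\big)\gamma+O(nd\log nd)\cdot O\big(\sqrt{d\log(Tn/\delta)}\big).
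\end{aligned}
\end{equation}
The original proof goes through five lemmas and two other theorems. It imports an eigenvalue estimate from \cite{club}, follows the bias of the clusters both before and after termination, and sums confidence widths that are averaged over clusters.

Much of this can be avoided. The radii in the stopping rule depend only on the round and on how often each user has been served. They are therefore all small from a deterministic round $U=O(nd\log nd)$ onwards. The first $U$ rounds cost at most $2U$, whatever the clusters are. A later round costs at most twice a bias plus twice a confidence width.

What remains depends on whether a returned cluster is still used to select arms. In the pseudocode of \cite{locb} it is not. The appendix of \cite{locb}, however, charges for cluster bias after termination, which suggests that it is. We treat both readings, writing LOCB for the printed algorithm and LOCB$^+$ for the variant that retains its clusters. Our results are the following.

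(1) \textbf{Regret of LOCB}: After round $U$ the bias is zero. This proves \eqref{eq:target} without the linear term and for arbitrary contexts. The proof needs no eigenvalue estimate and no guarantee on the clusters.

(2) \textbf{Regret of LOCB$^+$}: Under a diversity condition, the stopping rule itself bounds both the bias and the width, so each round after $U$ costs at most $2\gamma$. This is also the coefficient derived in the appendix of \cite{locb}, whose next line drops the factor $2$. We obtain the coefficient $\gamma$ when the stopping threshold is halved, and do not claim it at the default threshold.

(3) \textbf{Clustering Guarantees}: We prove correctness under the same condition. We also halve the leading term of the original bound on the termination time.

(4) \textbf{Role of Diversity}: The condition follows from the hypotheses of \cite{club}, one of which is omitted in \cite{locb}. A two-user example shows that, without it, correctness fails and LOCB$^+$ violates \eqref{eq:target}.

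Section 2 discusses earlier work. Sections 3 and 4 recall the problem and the algorithm. Section 5 states the theorems and Section 6 gives the example. The proofs are in the Appendix.

\section{Related Work}

The confidence ellipsoid for ridge regression is due to Abbasi-Yadkori, P\'al and Szepesv\'ari \cite{oful}. We also follow their form of the standard optimism and determinant arguments.

Gentile, Li and Zappella \cite{club} introduced the radius used by LOCB. They justify it by minimizing over the offered arms and applying a matrix martingale inequality. Our treatment of diversity follows their idea, using Tropp's matrix Azuma inequality \cite{tropp}. Averaging estimates and widths over a neighborhood goes back to Gentile et al.\ \cite{cab}, who also note the $\sqrt{nT}$ regret of $n$ independent learners.

Paying a constant per round up to a fixed time is a familiar step in this literature \cite{cascade,sclub,wang}. The closest analysis to ours for LOCB$^+$ is that of Wang et al.\ \cite{wang}, where merging nearby users costs a linear term. They and Li et al.\ \cite{demyst} also discuss how restrictive the assumptions of \cite{club} are. These papers study other algorithms, and we know of no later proof of \eqref{eq:target}. Our tools are all standard; the contribution is the shorter route through them and the example.

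\section{Problem Definition}

There are $n\ge2$ users, $N=\{1,\dots,n\}$, with unknown parameters $\tht_i\in\mathbb R^d$. In round $t$, user $i_t$ arrives with a set $\mathbf X_t$ of $k$ context vectors. The learner pulls $\bx_t\in\mathbf X_t$ and receives
\[
r_t=\tht_{i_t}^\top\bx_t+\eta_t,
\]
where $\eta_t\sim\mathcal N(0,\sigma^2)$ given everything observed so far. Contexts and parameters have norm at most $1$. (For the parameters, this normalization comes with the radius that \cite{locb} takes from \cite{club}.)

As in \cite[Theorems 5.2 and 5.3]{locb}, users are \emph{evenly served}: each block of rounds $(m-1)n+1,\dots,mn$ serves every user once. The order within the blocks is arbitrary and fixed in advance.

\begin{definition}[$\gamma$-Cluster \cite{locb}]
A set $G\subseteq N$ is a $\gamma$-cluster if its diameter $\max_{i,j\in G}\|\tht_i-\tht_j\|$ is less than $\gamma$.
\end{definition}

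With $\bx_t^*$ maximizing $\tht_{i_t}^\top\bx$ over $\mathbf X_t$, the regret is
\[
\bR_T=\sum_{t=1}^TR_t,\qquad R_t=\tht_{i_t}^\top(\bx_t^*-\bx_t)\le2 .
\]
We take $\delta\in(0,1)$ and $0<\gamma\le2$. For larger $\gamma$, every set is a $\gamma$-cluster and $\bR_T\le\gamma T$.

\section{LOCB: Local Clustering in Bandits}

Let $m_{i,t}$ count the rounds up to $t$ that serve user $i$. The algorithm maintains
\[
\bA_{i,t}=\bI+\sum_{u\le t:\,i_u=i}\bx_u\bx_u^\top,\qquad
\hatt_{i,t}=\bA_{i,t}^{-1}\sum_{u\le t:\,i_u=i}r_u\bx_u .
\]
We write $\|\bx\|_{\bA}=\sqrt{\bx^\top\bA\bx}$. Given a parameter $\lambda\in(0,1]$, put $H=\delta/(2n^2d)$ and
\[
\ell(m)=\log\frac{m+3}{H},\qquad h(m)=\frac{\lambda m}{4}-8\ell(m)-2\sqrt{m\ell(m)}.
\]
The radius of user $i$ is
\[
B_{i,t}=\frac{\beta_t}{\sqrt{1+\max\{h(m_{i,t}),0\}}},\qquad
\beta_t=\sigma\sqrt{2d\log t+2\log(2n/\delta)}+1 .
\]
This is the radius of \cite{locb}, with the positive part taken as in \cite{club} so that it is always defined.

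\subsection{Clustering Module}

Each seed $s\in S\subseteq N$ starts active, with cluster $\mathcal N_s=N$. At the end of round $t$, every active seed tests whether
\begin{equation}\label{eq:test}
\|\hatt_{i_t,t}-\hatt_{s,t}\|\le B_{i_t,t}+B_{s,t}.
\end{equation}
It includes $i_t$ in $\mathcal N_s$ if so, and excludes $i_t$ otherwise. If now $B_{j,t}<\tau\gamma/8$ for all $j\in\mathcal N_s$, the seed \emph{retires} and its cluster is returned. Let $\hat T$ be the round in which the last seed retires. Unless stated otherwise, $\tau=1$.

\subsection{Pulling Module}

In round $t$, a nonempty set $G\subseteq N$ gives a context $\bx$ the width and the index
\[
w_G(\bx)=\frac{\beta_t}{|G|}\sum_{j\in G}\|\bx\|_{\bA_{j,t-1}^{-1}},\qquad
\UCB_G(\bx)=\frac1{|G|}\sum_{j\in G}\hatt_{j,t-1}^\top\bx+w_G(\bx).
\]
Here $\beta_t$ serves as the exploration parameter $\alpha$, which \cite{locb} specifies only up to order. The learner maximizes $\UCB_G(\bx)$ jointly over $\bx\in\mathbf X_t$ and the available clusters $G$ containing $i_t$. If there is no such cluster, it uses $G=\{i_t\}$.

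Algorithm 1 of \cite{locb} deletes a retired seed from $S$ and draws the available clusters from $S$. Thus in LOCB only the clusters of active seeds are available. In LOCB$^+$ the returned clusters remain available too.

\section{Theoretical Analysis}

We consider correctness, termination and regret in turn. The proof of \eqref{eq:target} for LOCB consists of Lemma~\ref{lem}(a), Theorem~\ref{thm:time} and Theorem~\ref{thm:regret}(a). The other statements use the \emph{diversity condition}
\begin{equation}\label{eq:D}
\E[\bx_t\bx_t^\top\mid\text{rounds }1,\dots,t-1]\succeq\tfrac\lambda2\,\bI\qquad\text{for all }t. \tag{D}
\end{equation}

This condition holds under the hypotheses of \cite{club}. There the contexts $\bx_{1,t},\dots,\bx_{k,t}$ are conditionally i.i.d.\ copies of a vector $X$ with $\E[XX^\top]\succeq\lambda\bI$. Moreover, for each unit vector $\bz$, the variable $(\bz^\top X)^2$ is sub-Gaussian about its mean with parameter $\nu^2\le\lambda^2/(8\log4k)$. Hence
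\[
\E\min_a(\bz^\top\bx_{a,t})^2\ge\lambda-\nu\sqrt{2\log k}\ge\lambda/2 .
\]
The sub-Gaussian hypothesis is the one omitted from \cite[Lemma 5.2]{locb}. If we only know that $\E[XX^\top]\succeq\lambda_0\bI$, then \eqref{eq:D} holds with $\lambda=\lambda_0^k$, because a minimum of numbers in $[0,1]$ is at least their product.

\begin{theorem}[Correctness]\label{thm:correct}
Under \eqref{eq:D}, with probability at least $1-\delta$, every cluster returned by LOCB or LOCB$^+$ has diameter less than $7\gamma/8$. In particular, it is a $\gamma$-cluster.
\end{theorem}

The proof of \cite[Theorem 5.1]{locb} takes the radii to be valid and treats every member as passing \eqref{eq:test} in the round $t$ of retirement. Under those premises, for any order of users, the triangle inequality already gives $\|\tht_i-\tht_j\|\le2B_{i,t}+2B_{j,t}+2B_{s,t}<3\gamma/4$. Theorem~\ref{thm:correct} also accounts for the fact that a member is tested only when served. The following lemma contains all the probability that the theorems need.

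\begin{lemma}\label{lem}
Each of the following holds with probability at least $1-\delta/2$, simultaneously for all $i\in N$ and $t\ge2$:
\begin{enumerate}
\item[(a)] $\|\hatt_{i,t}-\tht_i\|_{\bA_{i,t}}\le\beta_t$;
\item[(b)] under \eqref{eq:D}, $\bA_{i,t}\succeq2\big(1+h(m_{i,t})\big)\bI$.
\end{enumerate}
\end{lemma}

To bound the termination time, put $Q=32^2/\lambda^2$ and $C=\lambda\gamma^2/(16^3\sigma^2)$, and define
\[
m_0=Q\log\frac{4Q}{H},\qquad
m_1=\frac1C\left(d\log\frac{nd}{C}+\log\frac{2^{d+1}n}{\delta}+\frac{256-\gamma^2}{512\sigma^2}\right),
\]
\[
U=n\big\lceil\max\{m_0,m_1\}\big\rceil .
\]
Treating $\gamma,\lambda,\sigma,\delta$ as constants, as \cite{locb} does for this quantity, we have $U=O(nd\log nd)$.

\begin{theorem}[Termination]\label{thm:time}
For all $t\ge U$ and $i\in N$, we have $h(m_{i,t})>0$ and
\begin{equation}\label{eq:small}
\frac{\beta_{t+1}}{\sqrt{1+h(m_{i,t})}}<\frac\gamma8 .
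\end{equation}
Consequently, $\hat T\le U$ on every run.
\end{theorem}

So either clustering ends within a burn-in of $\lceil m_0\rceil$ blocks, or $\hat T<nm_1+n$. The bound in \cite[Theorem 5.2]{locb} is $2nm_1+n$. It assumes a completed burn-in of $2Q\Lambda\log(Q\Lambda)$ blocks, where $\Lambda=\log(1/H)\ge2$, and this number is at least $m_0$.

\begin{theorem}[Regret]\label{thm:regret}
For any seed set, each of the following holds with probability at least $1-\delta$, simultaneously for all $T$.
\begin{enumerate}
\item[(a)] For arbitrary contexts, LOCB satisfies
\[
\bR_T\le2U+2\beta_T\sqrt{nT}\sqrt{2d\log(1+T/dn)} .
\]
\item[(b)] Under \eqref{eq:D}, LOCB$^+$ with any $\tau\in(0,1]$ satisfies
\[
\bR_T\le2U+2\tau\gamma\max\{T-U,0\},
\]
where $U$ is computed with $\tau\gamma$ in place of $\gamma$.
\end{enumerate}
\end{theorem}

Part (a) implies \eqref{eq:target}. Indeed, a user who has not been served lies in every cluster and has radius at least $1$. So $T>\hat T$ forces $T>n$, and then $\beta_T=O(\sqrt{d\log(T/\delta)})$. The remaining term satisfies
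\[
2U\le2U+\gamma\max\{T-U,0\}\le(T-U)\gamma+4U\beta_T .
\]
The last inequality also shows that part (b) implies \eqref{eq:target} for LOCB$^+$ with $\tau=1/2$. With $\tau=1$, part (b) gives \eqref{eq:target} with $2\gamma$ in place of $\gamma$. In both cases the first term of \eqref{eq:target} is not needed.

\section{An Example}

We show that Theorems~\ref{thm:correct} and~\ref{thm:regret}(b) fail if \eqref{eq:D} is replaced by the hypotheses quoted in \cite[Lemma 5.2]{locb}. Take $n=d=2$, $S=\{1\}$ and $\gamma=\delta=0.1$, and serve the users in the order $1,2,1,2,\dots$. Draw contexts uniformly from $\{\be_1,\be_2\}$, so that those hypotheses hold with $\lambda=1/2$.

Fix a large $T$. Choose $k$ so that, with probability at least $0.99$, both vectors are offered in each of the first $T$ rounds, and condition on this event. The first round is a tie. Name the coordinates so that $\be_1$ is pulled with probability at least $1/2$, and suppose that it is. Set
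\[
\tht_1=(T^{-2},\,1/2),\qquad\tht_2=(1/2,\,0).
\]

Ignore the noise for a moment. Suppose user 1 has pulled only $\be_1$, $p$ times, and user 2 has pulled only $\be_2$, $q$ times. Their estimates differ by less than $T^{-2}$, while each radius is at least $(1+T)^{-1/2}$. So the cluster remains $G=\{1,2\}$, and
\[
2\big(\UCB_G(\be_1)-\UCB_G(\be_2)\big)=\frac{p}{(p+1)T^2}+\beta_t\left(\frac1{\sqrt{p+1}}-\frac1{\sqrt{q+1}}\right).
\]
This is positive when $p=q\ge1$ and negative when $p=q+1\le T$. By induction, LOCB$^+$ gives $\be_1$ to user 1 and $\be_2$ to user 2 throughout. These finitely many comparisons are strict, uniformly over $\beta_t\ge1$. For small enough $\sigma>0$, they therefore all survive the noise with probability at least $0.99$.

Thus $\bR_T\ge T/2-1$ with probability above $0.4$. On the other hand, $U$ is bounded uniformly in $k$ and $\sigma\le1$, and the right side of \eqref{eq:target} is $\gamma T+o(T)$. The returned cluster, which is the same for LOCB, has diameter at least $1/2$.

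Here $w_G(\bx_t)\ge1/2$ in every round. So the determinant argument cannot be applied to averaged widths, as is done in \cite{locb}: it controls $\|\bx_t\|_{\bA_{j,t-1}^{-1}}$ only in rounds that serve $j$. Our proof applies it only in those rounds.

\section{Conclusion}

The regret bound of LOCB follows from a deterministic termination time and the usual analysis of independent linear bandits. If returned clusters stay in use, a diversity condition is needed, and the stopping rule then bounds each later round directly. Like \eqref{eq:target}, neither bound shows a gain over learning each user separately.

\section{Appendix}

The proofs rely on two published concentration inequalities. Theorem~\ref{thm:regret}(a) uses only the first.

\begin{fact}[{\cite[Theorem 2]{oful}}]\label{f:ridge}
Let $r_l=\tht^\top\bx_l+\eta_l$, where $\|\tht\|\le1$, the vectors $\bx_l$ are predictable, and the noise is adapted and conditionally $\sigma$-sub-Gaussian. Put $\bA_m=\bI+\sum_{l\le m}\bx_l\bx_l^\top$ and $\hatt_m=\bA_m^{-1}\sum_{l\le m}r_l\bx_l$. With probability at least $1-p$, for all $m\ge0$,
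\[
\|\hatt_m-\tht\|_{\bA_m}\le\sigma\sqrt{\log\det\bA_m+2\log(1/p)}+1 .
\]
\end{fact}

\begin{fact}[{\cite[Theorem 7.1]{tropp}}]\label{f:azuma}
If $\bY_1,\dots,\bY_m$ are symmetric $d\times d$ martingale differences with $\bY_l^2\preceq\bI$, then $\mathbb P\big(\lambda_{\max}(\sum_l\bY_l)\ge y\big)\le d\,e^{-y^2/(8m)}$ for all $y\ge0$.
\end{fact}

\begin{proof}[Proof of \textbf{Lemma \ref{lem}}]
For (a), apply Fact~\ref{f:ridge} to each user with $p=\delta/(2n)$. Then use $\log\det\bA_{i,t}\le d\log(1+t)\le2d\log t$, which holds for $t\ge2$.

For (b), the case $m_{i,t}=0$ is trivial, since $h(0)<-1$. For $m\ge1$, apply Fact~\ref{f:azuma} to the matrices $\E[\bx_u\bx_u^\top\mid\text{rounds before }u]-\bx_u\bx_u^\top$, where $u$ runs over the first $m$ rounds serving $i$. Take $y=4\sqrt{m\ell(m)}$. By \eqref{eq:D}, except with probability $dH^2/(m+3)^2$, whenever $m_{i,t}=m$ we have
\[
\lambda_{\min}(\bA_{i,t})\ge1+\frac{\lambda m}2-4\sqrt{m\ell(m)}=1+2h(m)+16\ell(m)\ge2\big(1+h(m)\big).
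\]
The failure probabilities, summed over $i$ and $m$, total at most $ndH^2\le\delta/2$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:correct}}]
Assume both events of Lemma~\ref{lem}. Together they give $\|\hatt_{i,u}-\tht_i\|\le B_{i,u}/\sqrt2$ whenever $h(m_{i,u})>0$.

Let $s$ retire in round $t$, let $j\in\mathcal N_s$, and put $m=m_{j,t}$. Since $B_{j,t}<\gamma/8\le1/4$ and $\beta_t\ge1$, we have $1+h(m)>16$. Let $u\le t$ be the last round that served $j$. Then $j$ passed \eqref{eq:test} in round $u$, and $B_{j,u}\le B_{j,t}<\gamma/8$.

Even service gives $m_{s,u}\in\{m-1,m\}$. As $h(m-1)\ge h(m)-1/4$, it follows that $h(m_{s,u})>0$ and $B_{s,u}\le\sqrt{64/63}\,B_{j,u}$. By the triangle inequality,
\[
\|\tht_j-\tht_s\|\le\Big(1+\frac1{\sqrt2}\Big)(B_{j,u}+B_{s,u})<1.71\cdot2.01\cdot\frac\gamma8<\frac{7\gamma}{16}.
\]
Any two members of $\mathcal N_s$ are therefore less than $7\gamma/8$ apart.
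\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:time}}]
We use the inequality $\log y\le\log c+y/c$ twice. With $c=Q$, it gives for every $m\ge m_0$
\[
\ell(m)\le\log\frac{4m}H\le\log\frac{4Q}H+\frac mQ\le\frac{2m}Q=\frac{\lambda^2m}{512}.
\]
Hence $h(m)\ge\lambda m\big(\frac14-\frac1{64}-\frac2{\sqrt{512}}\big)\ge\lambda m/8$ for such $m$.

Now let $t\ge U$ and $m=\lfloor t/n\rfloor\ge\max\{m_0,m_1\}$. Then $m_{i,t}\ge m$ and $t+1\le2nm$. With $y=nm$ and $c=nd/C$, we get
\[
\begin{aligned}
\beta_{t+1}^2&\le4\sigma^2\Big(d\log(2nm)+\log\frac{2n}\delta\Big)+2
\le4\sigma^2\Big(Cm+d\log\frac{nd}C+\log\frac{2^{d+1}n}\delta\Big)+2\\
&=4\sigma^2C(m+m_1)+\frac{\gamma^2}{128}
<\frac{\gamma^2}{64}\Big(1+\frac{\lambda m}8\Big)\le\frac{\gamma^2}{64}\big(1+h(m_{i,t})\big).
\end{aligned}
\]
The strict inequality uses $m_1\le m$ and $8\sigma^2C=\lambda\gamma^2/512$. This proves \eqref{eq:small}. In particular, $B_{i,U}<\gamma/8$ for all $i$, so no seed is active after round $U$.
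\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:regret}}]
Assume the event of Lemma~\ref{lem}(a). The first $U$ rounds cost at most $2U$. Let $t>U$, let $G\ni i_t$ be the set selected together with $\bx_t$, and let $\tht_G$ be the mean of $\tht_j$ over $j\in G$. By Cauchy--Schwarz and averaging, $0\le\UCB_G(\bx)-\tht_G^\top\bx\le2w_G(\bx)$ for every $\bx$. Therefore
\[
\tht_G^\top\bx_t^*\le\UCB_G(\bx_t^*)\le\UCB_G(\bx_t)\le\tht_G^\top\bx_t+2w_G(\bx_t).
\]
Since $\|\bx_t^*-\bx_t\|\le2$, this gives
\begin{equation}\label{eq:round}
R_t\le2\|\tht_{i_t}-\tht_G\|+2w_G(\bx_t).
\end{equation}

(a) By Theorem~\ref{thm:time} all seeds have retired, so $G=\{i_t\}$. Thus $R_t\le2\beta_Tv_t$ for $U<t\le T$, where $v_t=\|\bx_t\|_{\bA_{i_t,t-1}^{-1}}\le1$. Every round $t$ multiplies $\prod_i\det\bA_{i,t-1}$ by $1+v_t^2$. Hence
\[
\sum_{t\le T}v_t^2\le2\sum_{t\le T}\log(1+v_t^2)=2\log\prod_{i\in N}\det\bA_{i,T}\le2nd\log\Big(1+\frac T{nd}\Big).
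\]
The last step is the AM--GM inequality for the $nd$ eigenvalues of these matrices, whose sum is at most $nd+T$. The claim follows from $\sum_tv_t\le\sqrt{T\sum_tv_t^2}$.

(b) The algorithm depends on $\tau$ and $\gamma$ only through their product, so we may take $\tau=1$. Assume also the event of Lemma~\ref{lem}(b). The set $G$ is a singleton or a returned cluster, so $\|\tht_{i_t}-\tht_G\|<7\gamma/8$ by the proof of Theorem~\ref{thm:correct}. Lemma~\ref{lem}(b) and \eqref{eq:small}, both applied at round $t-1$, give $w_G(\bx_t)<\gamma/8$. So \eqref{eq:round} yields $R_t<2\gamma$ for every $t>U$.
\end{proof}

\end{document}
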